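\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Chiral Knockoffs for Exact FDR Control\\ in Unknown Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auto-encoding knockoffs of \citet{liu2018} are exact when the features are independent given a latent variable and the latent model is known. We show that exact FDR control is possible without knowing or estimating that model. We assume only that the conditional laws of each feature span at most $K$ dimensions. This covers mixtures of $K$ product distributions, and hidden Markov models and hidden Markov random fields with $K$ states, all with arbitrary emission laws. Each feature is encoded as a cloud of points on a sphere, and its knockoff is built from the mirror image of the cloud. The resulting filter controls the FDR at every sample size, for every response and every feature statistic. We also determine what can be discovered. When the other features have a continuous law, a feature is detectable from its rank bound if and only if conditioning on the response raises its rank above $K$. For categorical features the construction attains the optimal order of sample size at each alternative. An extension treats binary and other bounded features with a low-dimensional decoder.
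\end{abstract}

\section{Introduction}
Scientists who fit a flexible prediction model usually also want to know which features matter, with a guarantee on the proportion of false findings. The Model-X knockoff filter \citep{barber2015,candes2018} gives such a guarantee for any learning method and any response. Its price is that the distribution of the features must be known.

\citet{liu2018} proposed to replace this knowledge by a structural assumption: the features are mutually independent given a latent variable $Z$. Their aim was a model-free generator for any type of data, with no need for the latent model to be identifiable. Their guarantee, however, still requires an almost perfect fit of that model. This paper asks whether latent structure by itself can give exact FDR control, and what it then allows one to discover.

We observe $n$ i.i.d.\ rows $(X^{(i)},Y^{(i)})$ from a law $P$, where $X=(X_1,\dots,X_p)$. All variables take values in standard Borel spaces, so a feature may be continuous, categorical or a group of variables. Feature $j$ is \emph{null} if $X_j\ci Y\mid X_{-j}$, and $\mathcal H_0$ is the set of nulls. A selected set $\hat S$ has $\mathrm{FDR}=\E[|\hat S\cap\mathcal H_0|/(|\hat S|\vee1)]$. We use the definition of knockoffs for whole arrays \citep{huang2020}.

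\begin{definition}
A random array $\tilde V$ is a {\bf Model-X knockoff} of $V$ if $\tilde V\ci Y\mid V$ and $(V,\tilde V)_{\mathrm{swap}(S)}=_d(V,\tilde V)$ for every set $S$ of columns. Here $\mathrm{swap}(S)$ exchanges column $j$ of the two arrays for each $j\in S$.
\end{definition}

A statistic $W=w(V,\tilde V,\mathcal D)$, where $\mathcal D$ is further data, has the \emph{flip-sign property} if $\mathrm{swap}(S)$ negates $W_j$ for $j\in S$ and fixes the other coordinates. We use two known selection rules, with a target level $q\in(0,1)$.

\begin{proposition}[\citealp{barber2015,candes2018}]\label{kn}
Suppose that $W$ has the flip-sign property and that the law of $(V,\tilde V,\mathcal D)$ is unchanged by swapping any set of nulls. Then the following rule has $\mathrm{FDR}\le q$, where $t$ ranges over the nonzero $|W_j|$ and $\min\emptyset=\infty$:
\[
\textrm{(Knockoff+):}\quad \hat S=\{j:W_j\ge\tau\},\qquad
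\tau=\min\Big\{t:\frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\}.
\]
\end{proposition}

\begin{proposition}[\citealp{wang2022}]\label{ebh}
Let $e_1,\dots,e_p\ge0$ be arbitrarily dependent, with ordered values $e_{(1)}\ge\dots\ge e_{(p)}$. The e-BH rule selects the $k$ largest, for the greatest $k$ with $e_{(k)}\ge p/(qk)$. It selects every $j$ with $e_j\ge p/q$, and $\mathrm{FDR}\le(q/p)\sum_{j\in\mathcal H_0}\E e_j$.
\end{proposition}

Exact generators exist for hidden Markov models \citep{sesia2019}, other latent variable models \citep{gimenez2018,liu2018,berti2021} and graphical models \citep{bates2021}, in each case with known parameters. Learned generators \citep{liu2018,romano2020} are approximate. Building on \citet{barber2020}, \citet{liu2018} give the bound $q\exp\{8na_n^2+8\sqrt{n\log p}\,a_n\}$, where $a_n$ is a uniform error in log density. This tends to $q$ only if $a_n=o((n\log p)^{-1/2})$, which is below the parametric estimation error from $n$ rows. \citet{fan2020} obtain asymptotic control in linear factor models. \citet{huang2020} obtain exact knockoffs with unknown parameters for Gaussian and discrete graphical models, by conditioning on a sufficient statistic. Mixtures have no useful sufficient statistic, and the approximate sufficiency of \citet{barberjanson2022} needs a regular parametric model. To our knowledge, no exact construction was available for unknown mixtures or hidden Markov models.

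The assumption of \citet{liu2018} needs some restriction, since $Z=X$ always satisfies it and unrestricted conditional independence is untestable \citep{shah2020}. We restrict one integer, the dimension $K$ spanned by the conditional laws of a feature, and prove the following.
\begin{itemize}
\item A single generator, which needs only $K$, gives exact knockoffs of a randomized encoding of the features, and hence exact FDR control for the original hypotheses (Theorem~\ref{main}). Some encoding is necessary (Proposition~\ref{raw}).
\item The method detects every feature whose rank exceeds $K$ once the response is conditioned on, and no test based on that feature's rank bound detects more (Theorem~\ref{dich}). For categorical features its sample size has the optimal order at each alternative (Theorem~\ref{inst}).
\item For bounded features with a $K$-dimensional decoder mean, effects of squared size $\log p/n+1/p$ are detectable without any sparsity assumption, and neither term can be removed (Theorems~\ref{bin} and~\ref{floor}).
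\end{itemize}

Several ingredients are known. A hidden variable with few states bounds the rank of an observed probability table. This has been used to count mixture components \citep{kasahara2014} and to test causal structure \citep{zjawin2021,mazaheri2023}, and it is related to proxy methods \citep{miao2018}. The usual tests of such constraints are asymptotic, and their limits change at singular points \citep{drton2016}. Our encoding is a relative of the privacy mechanisms of \citet{duchi2018}, and \citet{gossner2013} use randomization to obtain exact tests from constraints on means. Multiplying signs from independent halves of the data is as in \citet{dai2023}. The new step is to turn an unknown rank constraint into a known symmetry of the data.

\section{An Exact Knockoff Generator With Unknown Latent Variables}

\begin{definition}
For a random variable $C$, $\rk(X_j\mid C)$ is the least dimension of a linear space of finite signed measures that almost surely contains the conditional law of $X_j$ given $C$. It is infinite if no finite-dimensional space does.
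\end{definition}

Fix $K\ge1$ and put $m=K+1$. Our assumption on a tested feature is
\begin{equation}\label{ass}
\rk(X_j\mid X_{-j})\le K .
\end{equation}
A mixture of laws from a finite-dimensional space stays in that space. So if the features are independent given $Z$, then $\rk(X_j\mid X_{-j})\le\rk(X_j\mid Z)$. In particular, \eqref{ass} holds when $Z=(Z_1,\dots,Z_p)$ has \emph{any} law on $\{1,\dots,K\}^p$ and the law of $X_j$ given $Z$ is \emph{any} function of $Z_j$. Latent classes, hidden Markov chains and hidden Markov fields on arbitrary graphs are special cases. Mixed-membership models with $K$ profiles, where $Z$ is continuous, also satisfy \eqref{ass}. We assume no smoothness, separation or identifiability, and $K$ is only an upper bound.

For such classes one cannot hope for exact knockoffs of the raw features.

\begin{proposition}\label{raw}
Let each feature take finitely many values. Suppose that a kernel $G(\tilde x\mid x)$ on $n\times p$ arrays gives Model-X knockoffs under every mixture of two product distributions. If every two rows of $x$ differ in at least two coordinates, then $G(x\mid x)=1$.
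\end{proposition}
\pf Let $G(\tilde x\mid x)>0$, and let $(x',\tilde x')$ result from swapping column $j$. Then $P^n(x)G(\tilde x\mid x)=P^n(x')G(\tilde x'\mid x')$ for every $P$ in the class. The uniform law shows that the two values of $G$ agree, so $P^n(x)=P^n(x')$ throughout the class. Taking for $P$ the average of the uniform law and a point mass shows that $x$ and $x'$ have the same multiset of rows. Row $i$ of $x'$ is therefore a row of $x$, and it agrees with row $i$ of $x$ outside column $j$. Hence it equals that row. Thus $\tilde x_{ij}=x_{ij}$ for all $i,j$. \eop

We therefore generate knockoffs of a code. The analyst chooses a set $A$ of \emph{anchors}, which are left unencoded and untested; $A$ may be empty. For $j\notin A$ the analyst chooses any measurable map $\phi_j$ from the values of $X_j$ to the closed unit ball of $\R^m$, for instance the indicators of $m$ bins or the output of a network. These and all later choices may be learned from a separate training sample, on which we condition. The rows are divided into blocks $I_1,\dots,I_{2L}$ of size $b$. Leftover rows are discarded, so we take $n=2Lb$.

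\begin{algorithm}
\caption{Chiral Knockoff Generator. For each $j\notin A$, with all random draws independent:}
\label{alg}
\begin{algorithmic}[1]
\State {\bf Encode.} For each row $i$, draw $\omega$ uniformly from the unit sphere of $\R^m$. Set $U_{ij}=\omega$ with probability $\{1+\phi_j(X_j^{(i)})\cdot\omega\}/2$, and $U_{ij}=-\omega$ otherwise.
\State {\bf Rotate.} For each block $l$, draw a uniform rotation $R_{jl}\in SO(m)$. Set $V_{ij}=R_{jl}U_{ij}$ for $i\in I_l$.
\State {\bf Reflect.} For each block $l$, toss a fair coin. On heads set $\tilde V_{ij}=FV_{ij}$ for all $i\in I_l$, where $F=\operatorname{diag}(-1,1,\dots,1)$. On tails set $\tilde V_{ij}=V_{ij}$ for all $i\in I_l$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{main}
Suppose that \eqref{ass} holds for all $j\notin A$. Then $\tilde V$ is a Model-X knockoff of $V$, and for every $S\subset\mathcal H_0\setminus A$,
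\begin{equation}\label{swap}
\big((V,\tilde V)_{\mathrm{swap}(S)},Y,X_A\big)=_d(V,\tilde V,Y,X_A).
\end{equation}
Consequently Knockoff+ has $\mathrm{FDR}\le q$ for all $n$ and $p$, every law of $Y$ given $X$, every choice of the $\phi_j$, and every flip-sign statistic of $(V,\tilde V,Y,X_A)$.
\end{thm}
\pf It suffices to prove \eqref{swap} for $S=\{j\}$. Condition on all rows of $Y$ and $X_{-j}$, and on the codes and knockoffs of the other features. The latter are functions of $X_{-j}$ and independent noise. Since $j$ is null, the $X_j^{(i)}$ are now independent with laws $P(\cdot\mid X_{-j}^{(i)})$.

Given $X_j^{(i)}$, Step 1 has density $1+\phi_j(X_j^{(i)})\cdot u$ with respect to the uniform law $\sigma$ on the sphere. This is affine in $\phi_j$. Averaging over $X_j^{(i)}$, the $U_{ij}$ are independent with densities
\[
1+\mu_i\cdot u,\qquad \mu_i=\E[\phi_j(X_j^{(i)})\mid X_{-j}^{(i)}].
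\]
Integration of $\phi_j$ maps the space in \eqref{ass} onto a subspace of $\R^m$ of dimension at most $K<m$. So there is a nonrandom unit vector $\theta$ with $\theta\cdot\mu_i=0$ for all $i$. The reflection $J=I-2\theta\theta^\top$ fixes every $\mu_i$. If $U$ denotes the $m\times b$ matrix of the points in one block, it follows that $JU=_dU$.

The reflection $J$ is unknown, and Step 2 removes the need to know it. Let $R$ be the rotation of the block, which is independent of $U$. Both $RJ$ and $FR$ are uniform on the orthogonal matrices of determinant $-1$. Therefore
\[
RU=_dRJU=_dFRU .
\]
Since $F^2=I$, the pair $(RU,FRU)$ is exchangeable, and so is $(RU,RU)$. The blocks are conditionally independent, so all of them can be swapped at once. This proves \eqref{swap}, and Proposition~\ref{kn} gives the FDR bound.

For a constant response every feature is null, and \eqref{swap} gives the swap invariance of $(V,\tilde V)$ for all $S$. Finally $\tilde V\ci Y\mid V$ by Step 3. \eop

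In words, the cloud of a null feature has no preferred handedness, and a preferred handedness is evidence of an effect. The rotation preserves all inner products within a block, so the statistic of one feature can use the latent information in the codes of the others. To test every feature while still using anchors, one can run the filter twice at level $q/2$, with each half of the features anchoring the other, and take the union.

\medskip\noindent{\bf Feature statistics.} Let $C_j=(Y,X_{-j})$. Choose a square-integrable function $g_j(C_j)\in\R^m$, ideally a prediction of $\phi_j(X_j)$. The handedness of a block, and the agreement between two blocks, are
\[
s_{jl}=\sign\det\sum_{i\in I_l}V_{ij}\,g_j(C_j^{(i)})^\top,\qquad B_{jl}=s_{j,2l-1}\,s_{j,2l},
\]
with $\sign0=0$. Define $\tilde B_{jl}$ in the same way from $\tilde V$, and put
\begin{equation}\label{stats}
W_j=\sum_{l=1}^L(B_{jl}-\tilde B_{jl}),\qquad e_j=\prod_{l=1}^L\big(1+\tfrac12B_{jl}\big).
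\end{equation}
We use $W$ with Knockoff+ when each $g_j$ depends only on $(Y,X_A)$; it then has the flip-sign property. We use $e$ with e-BH and $A=\emptyset$, in which case $g_j$ may depend on all the other raw features.

\section{Power and Its Limits}
Let $\phi$ be a random vector in the unit ball of $\R^m$ and let $g=g(C)$. Put $\mu=\E[\phi\mid C]$, and let $\Pi_g$ be the $L^2$ projection onto the span of the coordinates of $g$. Define
\[
\Delta(\phi\mid C)=\min_{|\theta|=1}\|\theta\cdot\mu\|_{L^2},\qquad
\rho(\phi,g)=\min_{|\theta|=1}\|\Pi_g(\theta\cdot\phi)\|_{L^2}.
\]
The first measures the violation of the rank bound, and the second the part of it that $g$ captures. Directly from the definitions, $\Delta-\|g-\mu\|_{L^2}\le\rho\le\Delta$, and
\begin{equation}\label{sv}
\rho\ge c^{-1/2}\sigma_{\min}(\E\phi g^\top)\quad\text{whenever }\E gg^\top\preceq cI.
\end{equation}

\begin{lemma}\label{key}
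Take $b$ independent copies of $(\phi,C)$, encode them by Step 1, and let $s=\sign\det\sum_iU_ig(C^{(i)})^\top$.
(a) $(\E s)^2\le2b\Delta^2/K$.
(b) If $\rho>0$, there is a nonrandom $s^*\in\{-1,1\}$ with $P(s\ne s^*)\le m^3/(b\rho^2)$.
\end{lemma}
\pf (a) Let $\theta$ attain $\Delta$ and put $\mu_0=\mu-(\theta\cdot\mu)\theta$. If the conditional density $1+\mu\cdot u$ is replaced by $1+\mu_0\cdot u$, then reflection in $\theta^\perp$ preserves the law and negates $s$, so $s$ has mean zero. Write $\mu_0=|\mu_0|v$ with a unit vector $v\perp\theta$. The $\chi^2$ divergence between the two densities is $(\theta\cdot\mu)^2$ times
\[
\int\frac{(\theta\cdot u)^2}{1+\mu_0\cdot u}\,d\sigma
=\int\frac{(\theta\cdot u)^2}{1-(\mu_0\cdot u)^2}\,d\sigma
\le\int\frac{(\theta\cdot u)^2}{1-(v\cdot u)^2}\,d\sigma=\frac1K .
\]
The first equality averages over $\pm u$. The last holds because the direction of the projection of $u$ onto $v^\perp$ is uniform. The Kullback--Leibler divergence for the block is thus at most $b\Delta^2/K$, and Pinsker's inequality gives (a).

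(b) Since $\rho>0$, the coordinates of $g$ are linearly independent. A linear map of positive determinant applied to $g$ changes neither $s$ nor $\rho$, so assume $\E gg^\top=I$. Then $M=\E\phi g^\top$ has least singular value $\rho$. As $\E[U\mid\phi]=\phi/m$, the sum defining $s$ has mean $bM/m$. Its expected squared Frobenius distance from this mean is at most $b\,\E|g|^2=bm$. If the distance is below $b\rho/m$, the segment from the mean to the sum contains no singular matrix, so $s=\sign\det M$. Markov's inequality gives (b). \eop

The rotations do not change $s_{jl}$, so the lemma applies to it. Write $\Delta_j=\Delta(\phi_j(X_j)\mid C_j)$ and $\rho_j=\rho(\phi_j(X_j),g_j)$.

\begin{thm}\label{power}
(a) For every law $P$, e-BH has $\mathrm{FDR}\le q\max_{j\in\mathcal H_0}\exp\{n\Delta_j^2/(2K)\}$. If the nulls satisfy \eqref{ass}, then $\E e_j=1$ for each of them and $\mathrm{FDR}\le q$.

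(b) Let $0<\delta<1$ and $L\ge50\log(p/(q\delta))$. Call a tested feature strong if $\rho_j^2\ge40m^3L/n$. With probability at least $1-\delta$, e-BH selects all strong features. The same holds for Knockoff+ if there are at least $1/q$ of them.
\end{thm}
\pf (a) The blocks are i.i.d., so $\E B_{jl}=(\E s_{j1})^2$. Lemma~\ref{key}(a) gives $\E e_j\le(1+b\Delta_j^2/K)^L$. A null satisfying \eqref{ass} has $\Delta_j=0$. Apply Proposition~\ref{ebh}.

(b) A strong feature has $b\rho_j^2\ge20m^3$. By Lemma~\ref{key}(b), $P(B_{jl}=1)\ge0.9$ and $\E B_{jl}\ge0.8$. Hence $\E[1/e_j]\le(0.9\cdot\frac23+0.1\cdot2)^L\le e^{-L/5}$, and
\begin{equation}\label{tail}
P(e_j<1/\alpha)\le e^{-L/5}/\alpha\qquad\text{for all }\alpha>0 .
\end{equation}
For $\alpha=q/p$ this is at most $\delta/p$, which proves the claim for e-BH.

For any feature, $W_j$ is a sum of $L$ independent terms in $[-2,2]$. Their mean is $\E B_{jl}\ge0$, because $\tilde B_{jl}$ is $B_{jl}$ times an independent fair sign. By Hoeffding's inequality, with probability at least $1-pe^{-L/50}\ge1-\delta$, every $W_j$ exceeds $-0.4L$ and every strong $W_j$ exceeds $0.4L$. The least strong $W_j$ is then an admissible threshold. \eop

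If \eqref{ass} holds only approximately, part (a) depends on the approximation error of the \emph{best} rank-$K$ model, which need not be found. Indeed, let $j$ be null and $X_j\ci X_{-j}\mid Z$. By Jensen's inequality, $\Delta_j^2\le4\,\E\,d_{TV}(P_{X_j|Z},Q_{X_j|Z})^2$ for every decoder $Q$ of rank at most $K$.

A natural choice is $g_j=(h,T)$, where $h\in\R^K$ is a trained encoder of the other features and $T$ is a score of the response. The encoder need not be consistent for anything.

\begin{lemma}\label{schur}
Let $g=(h,T)$ with $\E hh^\top\preceq I_K$ and $\E T^2\le1$. Suppose that the $K$th singular value of $\E\phi h^\top$ is at least $\kappa\in(0,1]$. Let $\theta$ be a unit normal to its range and let $\gamma=\E[(\theta\cdot\phi)T]$. Then $\rho\ge\kappa|\gamma|/5$.
\end{lemma}
\pf Let $v=\E\phi T$, so that $|\gamma|\le|v|\le1$. For a unit vector $w=a\theta+w'$ with $w'\perp\theta$,
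\[
|(\E\phi g^\top)^\top w|^2\ge\kappa^2|w'|^2+(a\gamma+w'\cdot v)^2 .
\]
If $|w'|\ge|\gamma|/3$, the first term is at least $\kappa^2\gamma^2/9$. Otherwise $|a|\ge2/3$ and the second is at least $\gamma^2/9$. Apply \eqref{sv} with $c=2$. \eop

If \eqref{ass} holds and $h=h(X_{-j})$, this $\theta$ satisfies $\E[\theta\cdot\phi_j(X_j)\mid X_{-j}]=0$. Take $Y=\beta X_j+f(X_{-j})+\epsilon$ with independent noise and finite variances, and take $T$ proportional to $Y$. Then $\gamma$ is proportional to $\beta\,\E[(\theta\cdot\phi_j(X_j))X_j]$. When this expectation, $\kappa$ and $\E Y^2$ are of constant order, coefficients of order $\sqrt{\log p/n}$ are selected for fixed $K$, whatever the form of $f$.

\medskip\noindent{\bf What can be detected.} Let $\mathcal N_j$ be the class of laws under which $j$ is null and satisfies \eqref{ass}. By Theorem~\ref{power}(a), rejecting when $e_j\ge1/\alpha$ is a level-$\alpha$ test of $\mathcal N_j$. Our converses use a known resampling device \citep{barberbin2020,kim2022}.

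\begin{lemma}\label{hide}
Let $P=\E P_\Xi$ be a mixture. Let $P'=M^{-1}\sum_{t\le M}P_{\Xi_t}$, where the $\Xi_t$ are i.i.d.\ copies of $\Xi$. If for every $M$ a test almost surely has level $\alpha$ at $P'$, then its power at $P$ is at most $\alpha$.
\end{lemma}
\pf A sample from $P'$ uses $n$ uniform indices. They are distinct with probability at least $1-n^2/M$. Given this event, and averaged over the $\Xi_t$, the sample has law $P^n$. Let $M\to\infty$. \eop

\begin{thm}\label{dich}
(a) There is a rule for choosing $\phi_j$ and $g_j$ from $n$ training rows such that, for every fixed $P$, e-BH selects all $j$ with $\rk(X_j\mid Y,X_{-j})>K$ with probability tending to one.

(b) If $\rk(X_j\mid Y,X_{-j})\le K$ and $X_{-j}$ has no atoms, then every level-$\alpha$ test of $\mathcal N_j$ has power at most $\alpha$ at $P$, for every $n$.

(c) In addition to the conditions of (b), suppose that all features satisfy \eqref{ass} under $P$, and that some $X_k$, $k\ne j$, is atomless and independent of $(X_{-k},Y)$. Suppose also that the laws of $X_j$ given $C_j$ are mixtures of at most $K$ fixed linearly independent laws, which is automatic for $K\le2$. Then (b) holds even for tests that have level $\alpha$ only at those laws in $\mathcal N_j$ under which all features satisfy \eqref{ass}.
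\end{thm}
\pf (a) Fix countable generating algebras for $X_j$ and for $C_j$. Consider the infinite matrix $P(X_j\in D,C_j\in D')$ indexed by them. Suppose its rank is $d\le K$. Then the measures $P(X_j\in\cdot\,,C_j\in D')$ span a $d$-dimensional space. Choose sets $D_1,\dots,D_d$ and a basis $\nu_1,\dots,\nu_d$ such that each member $\nu$ of the space equals $\sum_t\nu(D_t)\nu_t$. For each $D$, the variable
\[
P(X_j\in D\mid C_j)-\sum_tP(X_j\in D_t\mid C_j)\,\nu_t(D)
\]
integrates to zero over every $D'$, so it vanishes almost surely. There are countably many $D$, and hence $\rk(X_j\mid C_j)\le K$.

So if $\rk(X_j\mid C_j)>K$, the matrix has a nonsingular $m\times m$ submatrix. Enumerate the pairs $\phi=m^{-1/2}(1_{D_t})_{t\le m}$, $g=m^{-1/2}(1_{D'_t})_{t\le m}$. Among the first $n$ pairs, choose one that maximizes the least singular value of the training average of $\phi g^\top$. These $n$ averages converge uniformly in probability, by Hoeffding's inequality and a union bound. By \eqref{sv}, $\rho_j$ exceeds a positive constant with probability tending to one. Apply Theorem~\ref{power}(b) with $L=b=\lfloor\sqrt{n/2}\rfloor$.

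(b) Use Lemma~\ref{hide} with $\Xi=C_j$. Almost surely the $M$ values of $X_{-j}$ are distinct. Under $P'$, then, $Y$ is a function of $X_{-j}$, so $j$ is null. The conditional laws of $X_j$ are $P(\cdot\mid C_j=\Xi_t)$, which span at most $K$ dimensions. Thus $P'\in\mathcal N_j$.

(c) For $K\le2$ the probability measures in the space form a point or a compact segment, whose endpoints give the required laws. In general write $P(\cdot\mid C_j)=\sum_zw_z(C_j)Q_z$. By linear independence there are bounded functions $\psi_z$ with $\int\psi_z\,dQ_{z'}=1\{z=z'\}$. Then $w_z=\E[\psi_z(X_j)\mid C_j]$, which does not depend on $X_k$. Realize $P$ by drawing $C_j$, then a state $\zeta$ from $w(C_j)$, and then $X_j$ from $Q_\zeta$. Use Lemma~\ref{hide} with $\Xi=(\zeta,X_k)$.

Under $P'$, $X_k$ determines $\zeta$. Given $\zeta$, the three variables $X_j$, $X_k$ and $(Y,X_{-\{j,k\}})$ are independent. So $j$ is null, and $X_j$ and $X_k$ satisfy \eqref{ass}. For any other feature $l$, put $X_*=X_{-\{j,k,l\}}$. The law of $X_l$ given $X_{-l}$ under $P'$ is its law given $(\zeta,X_*)$ under $P$. This is proportional to
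\[
P(\zeta=z,\ X_l\in\cdot\mid X_*)=\E\big[\psi_z(X_j)\,P(X_l\in\cdot\mid X_{-l})\,\big|\,X_*\big],
\]
which lies in the space given by \eqref{ass} for feature $l$ under $P$. So all features satisfy \eqref{ass} under $P'$. \eop

In ordinary regression the condition in (a) holds however generously $K$ is chosen.

\begin{corollary}
Let $Y=f(X)+\epsilon$, with $\epsilon$ nondegenerate Gaussian and independent of $X$. Suppose that, with positive probability, the law of $f(X)$ given $X_{-j}$ has more than $K$ support points. Then $\rk(X_j\mid Y,X_{-j})>K$. In a linear model this covers every $j$ with a nonzero coefficient for which $X_j$ is atomless given $X_{-j}$.
\end{corollary}
\pf Take $\epsilon$ standard, and suppose that the rank is at most $K$. By Fubini's theorem we can fix $x_{-j}$ as in the hypothesis such that, for almost all $y$, the laws of $f(X)$ given $(y,x_{-j})$ lie in a space of dimension at most $K$. These laws have densities proportional to $e^{yt}$ with respect to one measure with more than $K$ support points. Any $K+1$ of them are linearly independent, because a nontrivial combination of $K+1$ real exponentials has at most $K$ zeros. This is a contradiction. \eop

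The next theorem gives the sample size at each alternative, including alternatives near the singular points of the model.

\begin{thm}\label{inst}
Let $X_j$ take $a>K$ values and let $X_{-j}$ have no atoms. Let $\nu(C_j)\in\R^a$ be the vector of conditional probabilities of $X_j$, and suppose its entries are at least $\eta>0$. Suppose that the $(K+1)$th largest eigenvalue $\lambda$ of $\E\nu\nu^\top$ is positive. For $\alpha\le1/16$, let $n^*$ be the least sample size at which some level-$\alpha$ test of $\mathcal N_j$ has power at least $1/2$ at $P$. Then
\[
\frac{\eta^3}{192\,a}\cdot\frac{\log(1/\alpha)}{\lambda}\ \le\ n^*\ \le\ 300\,m^3\cdot\frac{\log(1/\alpha)}{\lambda}.
\]
The upper bound is achieved by the test $e_j\ge1/\alpha$, with $\phi_j$ and $g_j$ tuned to $P$.
\end{thm}
\pf For the upper bound, let $\phi_j(x)$ list the $x$th entries of the top $m$ orthonormal eigenvectors, so that $|\phi_j|\le1$. Let $g_j=\E[\phi_j\mid C_j]$. Then $\rho_j^2=\lambda\le1$. Take $b=\lceil20m^3/\lambda\rceil$ and $L=\lceil5\log(2/\alpha)\rceil\le7\log(1/\alpha)$, and use \eqref{tail}.

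For the lower bound, let $\Pi$ project onto the top $K$ eigenvectors and put $d=|\nu-\Pi\nu|$, so that $\E d^2\le a\lambda$. Note that $\eta\le1/a$. Where $d\le\eta/2$, the entries of $\Pi\nu$ are at least $\eta/2$ and their sum is at most $3/2$. There let $\nu^\circ$ be $\Pi\nu$ divided by its sum. Its entries are at least $\eta/3$, and $|\nu-\nu^\circ|_1\le2\sqrt a\,d\le4d/\eta$. Where $d>\eta/2$, let $\nu^\circ$ be one fixed vector among those just constructed, or the uniform vector if there are none. There too $|\nu-\nu^\circ|_1\le2\le4d/\eta$.

Let $P^\circ$ have the same law of $C_j$ as $P$, with conditional probabilities $\nu^\circ$. Bounding the divergence by $\chi^2$ gives
\[
\mathrm{KL}(P\,\|\,P^\circ)\le\frac3\eta\,\E|\nu-\nu^\circ|_1^2\le\frac{48\,a\lambda}{\eta^3}.
\]
Under $P^\circ$ we have $\rk(X_j\mid C_j)\le K$. By Theorem~\ref{dich}(b), the test rejects with probability at most $\alpha$ there. If its power at $P$ is at least $1/2$, the data processing inequality gives
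\begin{equation}\label{dp}
n\,\mathrm{KL}(P\,\|\,P^\circ)\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).
\end{equation}
The lower bound follows. \eop

The tuning affects power only, since the test is valid on all of $\mathcal N_j$. The theorem also shows that overstating $K$ has a cost which no test avoids. For example, let $X_j$ and $Y$ be uniform on three values, jointly independent of $X_{-j}$, with canonical correlations $\beta$ and $\beta^2$ for a small $\beta$. The eigenvalues are $1/3$, $\beta^2/3$ and $\beta^4/3$. So $n^*$ has order $\beta^{-2}$ for $K=1$ and $\beta^{-4}$ for $K=2$.

\section{Binary Features and Low-Dimensional Decoders}
The mutation data of \citet{liu2018} are binary. A binary feature has rank at most two, so \eqref{ass} says nothing about it when $K\ge2$. We now use a rank bound across features. Assume that
\begin{equation}\label{lin}
X_1,\dots,X_p\in[-1,1]\text{ are independent given }Z,\qquad \E[X\mid Z]=\Lambda f(Z),
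\end{equation}
for an unknown $p\times K$ matrix $\Lambda$ and an unknown bounded function $f$. This includes latent classes, admixture models, factor models with bounded features, and decoders of any depth whose output layer is linear with $K$ inputs, counting the intercept.

The proof of Theorem~\ref{main} used \eqref{ass} only to place the $\mu_i$ in a hyperplane. Under \eqref{lin} this holds for any group $G$ of $m$ features, with $\phi=X_G/\sqrt m$. Algorithm~\ref{alg} therefore gives exact knockoffs for any collection of disjoint groups of size $m$.

To test a single feature, we group it with randomly chosen \emph{helpers}. The helpers may be non-null, but one bit of the response cannot be informative about many of them. For each $j$, choose anchors $A\not\ni j$, a function $h(X_A)\in\R^K$ and a score $T(Y,X_A)\in\{-1,1\}$, and set $g=(h,T)$. Let $\Omega$ consist of the $N\ge K$ features outside $A\cup\{j\}$. For each pair of blocks, independently draw a uniform subset $H\subset\Omega$ of size $K$, and compute $B_{jl}$ with $\phi=X_{\{j\}\cup H}/\sqrt m$. For a tuning constant $\pi\in(0,1]$, put
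\[
e_j=\exp\Big\{\frac\pi8\sum_{l=1}^L\Big(B_{jl}-\frac\pi8\Big)-\frac{\pi^2L}{128}\Big\}.
\]
As in \citet{liu2018}, we regard $Z$ as drawn from its conditional law given $X$, so that $Z\ci Y\mid X$. The effect of feature $k$ is $\gamma_k=\E[(X_k-\E[X_k\mid Z])\,T]$.

\begin{thm}\label{bin}
Assume \eqref{lin}, and let $b\le\pi mN/24$ for each $j$.

(a) For every law of $Y$ given $X$, each null has $\E e_j\le1$, and e-BH has $\mathrm{FDR}\le q$.

(b) Let $L\ge128\pi^{-2}\log(p/(q\delta))$ and $0<\kappa\le1$. With probability at least $1-\delta$, we have $e_j\ge p/q$ for every $j$ such that $\E hh^\top\preceq I$, at least a fraction $\pi$ of the sets $H$ satisfy $\sigma_{\min}(\E X_Hh^\top)\ge\kappa$, and
\[
\gamma_j^2\ge4500\,m^5/(\kappa^4b).
\]
\end{thm}
\pf (a) Let $j$ be null. Then $Y\ci(X_j,Z)\mid X_{-j}$, which with \eqref{lin} gives $X_j\ci(Y,X_{-j})\mid Z$. Put $C=(Z,X_A,T)$ and $d_k=\E[X_k\mid C]-\E[X_k\mid Z]$, so that $d_j=0$. The features in $\Omega$ are independent given $(Z,X_A)$. Pinsker's inequality and the chain rule for mutual information give
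\[
\sum_{k\in\Omega}\E d_k^2\le2\sum_{k\in\Omega}I(X_k;T\mid Z,X_A)\le2I(X_\Omega;T\mid Z,X_A)\le2\log2 .
\]
For fixed $H$, some unit vector is orthogonal to all values of $\E[\phi\mid Z]$. Hence $\Delta(\phi\mid C)^2\le m^{-1}\sum_{k\in H}\E d_k^2$. Apply Lemma~\ref{key}(a) and average over $H$:
\[
\E B_{jl}\le\frac{2b}K\cdot\frac KN\cdot\frac{2\log2}m\le\frac\pi8 .
\]
The $B_{jl}$ are independent and lie in $[-1,1]$, so Hoeffding's lemma gives $\E e_j\le1$. Apply Proposition~\ref{ebh}.

(b) The residuals $X_k-\E[X_k\mid Z]$ are orthogonal with variances at most one, so $\sum_k\gamma_k^2\le1$ by Bessel's inequality. By Markov's inequality, at least a fraction $\pi/2$ of the sets $H$ satisfy both the singular value condition and $|\gamma_H|^2\le2K/(\pi N)$. Fix such a set.

Since $\E X_Hh^\top=\Lambda_H\E fh^\top$ is invertible, row $j$ of $\Lambda$ equals $c^\top\Lambda_H$ for some $c$. Then $c^\top\E X_Hh^\top=\E X_jh^\top$ has norm at most one, so $|c|\le1/\kappa$. The unit vector $\theta=(1,-c)/\sqrt{1+|c|^2}$ is orthogonal to $\E[\phi\mid Z]$, and hence to the range of $\E\phi h^\top$. The conditions on $\gamma_j$ and $b$ imply $\gamma_j^2\ge8K/(\pi\kappa^2N)$, so $|c\cdot\gamma_H|\le|\gamma_j|/2$. Therefore
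\[
|\E(\theta\cdot\phi)T|=\frac{|\gamma_j-c\cdot\gamma_H|}{\sqrt{m(1+|c|^2)}}\ge\frac{\kappa|\gamma_j|}{\sqrt{8m}} .
\]
The $K$th singular value of $\E\phi h^\top$ is at least $\kappa/\sqrt m$. Lemma~\ref{schur} gives $\rho\ge\kappa^2|\gamma_j|/(15m)$, and so $b\rho^2\ge20m^3$.

It follows that $\E[B_{jl}\mid H]\ge0.8$ for these sets. For all other sets it is a square, hence nonnegative. So $\E B_{jl}\ge0.4\pi$. By Hoeffding's inequality, $\sum_lB_{jl}\ge\pi L/4$ except with probability at most $e^{-\pi^2L/128}\le\delta/p$. In that case $e_j\ge e^{\pi^2L/128}\ge p/q$. A union bound completes the proof. \eop

Take $N\ge p/2$, the least permitted $L$ and the largest permitted $b$. For fixed $K,\kappa,\pi,q,\delta$, the threshold for $\gamma_j^2$ is then of order $\log p/n+1/p$. The rule $e_j\ge p/q$ is a test of level $q/p$, and for tests of this level both terms are necessary.

\begin{thm}\label{floor}
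Let $p\ge3$ and $0<\beta\le1$. Under $P_\beta$, let $Z$ be uniform on $[0,1]$, let $X_1,\dots,X_{p-1}$ be conditionally independent Bernoulli$(Z)$, and let $X_p$ be independent and uniform on $[-1,1]$. Let $Y\in\{0,1\}$ with $P(Y=1\mid X)=\frac12+\beta(X_1-\frac12)$. Consider any test with level $\alpha\le1/16$ at all laws that satisfy \eqref{lin} with $K=1$ and have $X_1$ null. If its power at $P_\beta$ is at least $1/2$, then
\[
\beta^2\ge\max\Big\{\frac{\log(1/\alpha)}{4n},\ \frac1{16p}\Big\}.
\]
\end{thm}
This example falls under Theorem~\ref{bin} with $A=\emptyset$, $h=1$, $T=2Y-1$, $\kappa=\pi=1/2$ and $\gamma_1=\beta/3$.

\medskip
\pf The first bound follows from $\mathrm{KL}(P_\beta\|P_0)\le\beta^2$, as in \eqref{dp}. For the second, suppose that $\beta<1/(4\sqrt p)$. Put $S=1+X_2+\dots+X_{p-1}$, so that $1\le S\le p-1$. Given $X$, the law of $Z$ is Beta$(S+X_1,\,p+1-S-X_1)$. The identity between beta and binomial tails gives
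\[
t_S:=P(Z>S/p\mid S,X_1=1)-P(Z>S/p\mid S,X_1=0)=\binom pS\Big(\frac Sp\Big)^S\Big(1-\frac Sp\Big)^{p-S}.
\]
By \citet[Lemma 17.5.1]{cover2006}, $t_S\ge\{8S(p-S)/p\}^{-1/2}\ge(2p)^{-1/2}$. Hence
\[
w(Z,S)=\frac{1-\beta}2+\frac\beta{t_S}\Big(1\{Z>S/p\}-P(Z>S/p\mid S,X_1=0)\Big)
\]
lies in $[0,1]$. Also $\E[w\mid X]=\frac12+\beta(X_1-\frac12)$. So drawing $Y$ as Bernoulli$(w(Z,S))$ gives $(X,Y)$ the law $P_\beta$.

Apply Lemma~\ref{hide} to this representation with $\Xi=(Z,|X_p|)$. Under $P'$ the features are independent given $\Xi$, with mean $Z(1,\dots,1,0)$, so \eqref{lin} holds with $K=1$. Moreover $X_p$ determines $Z$, so $X_1$ is null. The power at $P_\beta$ is therefore at most $\alpha<1/2$. \eop

\section{Discussion and Future Directions}
\citet{liu2018} ask how to evaluate learned knockoffs and choose among working models. Under \eqref{ass} this question becomes simpler. Every choice of $\phi_j$ and $g_j$ is valid, so the choice concerns power alone. Power is governed by $\rho_j$, which is a function of two $m\times m$ moment matrices and can be estimated on the training sample.

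The results have limits. The bound $K$ must be supplied. A general nonlinear decoder with a continuous latent variable has infinite rank, and is covered only through the approximation bound of Theorem~\ref{power}(a) or the mean structure \eqref{lin}. The power guarantee of Theorem~\ref{bin} needs $K$ to equal the true dimension, although validity needs only an upper bound. The lower bounds concern tests of one feature at a given level, and do not determine the best logarithmic factor for FDR control. The optimality statements are for fixed $K$, the constants are large, and we report no numerical experiments.

Two questions remain. The first is whether a different encoding can reduce the factor $m^3$ while keeping exact symmetry. The second is which further signals become detectable for $K\ge3$ when a test uses the rank bounds of all features together, outside the conditions of Theorem~\ref{dich}(c).

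\end{document}
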